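# Semiparametric single-index pseudo-likelihood for counts whose mean can vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hristache, Li and Patilea (2016) estimate a single-index count regression by maximizing a leave-one-out pseudo-likelihood jointly in the index and the bandwidth. Their theory keeps the mean away from zero. We determine what the estimator does when the link vanishes like $t^\beta$, $\beta>3$, so that it is smooth and all the constants of the usual theory are finite. The usual conclusions survive for $\beta<4$. For $\beta>4$ the selected bandwidth is equivalent to the largest nearest-neighbour distance among the nonzero counts. For $\beta>5$ the index estimator also loses the rate $\sqrt n$: its error has exact order $n^{-3/(\beta+1)}$, and the leading term is a function of two observations. We obtain the limit laws in all cases, including $\beta=4$ and $\beta=5$. The sandwich variance estimator does not detect the failure. Flooring the fitted means at $1/n$ restores the usual bandwidth and the usual normal limit for every $\beta>3$.

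## 1. Introduction

This paper concerns single-index regression for a count $Y$ with covariates $Z\in\mathbb R^d$. The leading example is a Poisson law whose mean is multiplied by an unobserved factor with mean one and variance $\alpha_0$. It gives
$$E(Y\mid Z)=r(Z^\top\theta_0),\qquad Var(Y\mid Z)=r(Z^\top\theta_0)\{1+\alpha_0\,r(Z^\top\theta_0)\},\tag{1.1}$$
with $\theta_0$ and $r$ unknown. Hristache, Li and Patilea (2016), henceforth HLP, insert a leave-one-out kernel estimator of $r$ into the Negative Binomial pseudo-likelihood of Gouriéroux, Monfort and Trognon (1984). They maximize over the index $\theta$ and the bandwidth $h$ together, following Härdle, Hall and Ichimura (1993) and Delecroix, Hristache and Patilea (2006). The common conclusion of these papers is that the two maximizations separate asymptotically. The bandwidth has order $n^{-1/5}$, and the pseudo-maximum likelihood (PML) estimator of $\theta_0$ is $\sqrt n$-asymptotically normal.

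Count data often consist mostly of zeros: in HLP's application, 417 of the 659 responses are zero. An unspecified link can describe a part of the population in which the event never occurs, simply by vanishing there. HLP exclude such links in their Assumption 9. Their trimming does not remove the zeros of $r$, because it acts on the density of the index. We ask whether the two maximizations still separate when the link reaches zero.

Our main result is that this depends on the order $\beta$ of the zero, and that smoother links are worse. For example, HLP simulate with $r(t)=t^2+0.5$. With $r(t)=t^6$, their kernel and their range of bandwidths, the index estimator converges at rate $n^{3/7}$ to a limit built from a Poisson process. As $\beta$ grows, the rate becomes slower than any given power of $n$. Yet the information for $\theta_0$ stays finite and nonsingular.

The effect on the bandwidth has a well-known precedent. In density estimation, likelihood cross-validation with a compactly supported kernel must choose a bandwidth larger than every nearest-neighbour distance. Schuster and Gregory (1981) deduced that it can be inconsistent. The role of the tails was studied further by Chow, Geman and Wu (1983), Hall (1987a, 1987b) and Broniatowski, Deheuvels and Devroye (1989). Our bandwidth result is a regression version of this mechanism. What appears to be new is its transmission to the finite-dimensional parameter. The estimator tilts the index to bring the most isolated nonzero count closer to its neighbour, since this allows a smaller bandwidth. The orthogonality that normally protects $\widehat\theta$ from smoothing errors does not prevent this.

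Our second result is that replacing each fitted mean $\widehat r$ by $\max(\widehat r,1/n)$ removes the problem, without knowledge of $\beta$ or of the location of the zero. Protecting a logarithm is an old device. Klein and Spady (1993) adjust their estimated probabilities, and Wu (2019) linearizes the logarithm near zero. Xu, Jia, Chen and Chen (2026) add an offset such as $1/n$ to a leave-one-out residual density in a single-index model with independent errors. Our contribution here is to prove that so small a change restores the whole theory of joint maximization for a vanishing link.

Section 2 describes the estimator and the idea of the analysis. Section 3 gives the limit theory, Section 4 treats the floor, and Section 5 concludes. Assumptions and proofs are in the appendices.

## 2. Semiparametric PML with a vanishing link

We observe independent copies $O_i=(Y_i,Z_i)$, $1\le i\le n$, of a pair satisfying (1.1). The first component of $\theta$ is fixed at one, and $\theta$ is identified with its other $d-1\geq 1$ components. Let $X$ collect the last $d-1$ covariates, and put $T=Z^\top\theta_0$ and $u=\theta-\theta_0$. Then $Z^\top\theta=T+u^\top X$. The density of $T$ is $f$.

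### 2.1 The link and the pseudo-likelihood

Placing the zero at the origin, we suppose that
$$r(t)=s(t)^\beta\rho(t),\qquad \beta>3,\tag{2.1}$$
where $\rho$ is smooth and positive. Either $s(t)=\max(t,0)$, which gives a region of structural zeros, or $s(t)=|t|$, which gives an isolated zero. HLP require Lipschitz second derivatives, which for these links already means $\beta\ge3$.

Let $g(r,\alpha)=r(1+\alpha r)$ and
$$\psi(y,r;\alpha)=y\ln r-(y+1/\alpha)\ln(1+\alpha r),\qquad\text{so that}\qquad \partial_r\psi=\frac{y-r}{g(r,\alpha)},$$
with $0\ln0=0$. This is the Negative Binomial pseudo-log-likelihood for $\alpha>0$ and, by continuity, the Poisson one for $\alpha=0$. For $\alpha=-1$ it is the Bernoulli log-likelihood, so binary choice is covered too.

### 2.2 The estimator

Let $K$ be a kernel supported on $[-1,1]$. Put
$$\zeta_{ij}=\frac{(Z_j-Z_i)^\top\theta}{h},\qquad G_i=\sum_{j\ne i}Y_jK(\zeta_{ij}),\qquad F_i=\sum_{j\ne i}K(\zeta_{ij}),\qquad \widehat r_i=\frac{G_i}{F_i}.$$
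Given $\widetilde\alpha_n\to\alpha^*$ in probability, $(\widehat\theta,\widehat h)$ is any maximizer of
$$\widehat S(\theta,h)=\frac1n\sum_{i=1}^n\tau_i\,\psi(Y_i,\widehat r_i;\widetilde\alpha_n)\tag{2.2}$$
over $\Theta_n\times\mathcal H_n$. We set $\widehat S=-\infty$ where it is undefined. The search sets are
$$\Theta_n=\{|\theta-\theta_0|\le d_n\},\quad \mathcal H_n=[h_n^-,h_n^+],\qquad d_n\to0,\quad h_n^+\to0,\quad n^{-1/4}\le h_n^-=o(n^{-1/5}).$$
We say that they *cover the scale* $m$ if $d_n\ge m^2$ and $h_n^+/m\to\infty$. HLP's range is $[c_nn^{-1/4},\,c_n^{-1}n^{-1/8}]$, and when we refer to it we take $c_n=\ln n$.

The trimming is $\tau_i=\mathbf 1\{Z_i^\top\theta_n\in A_n\}$. Here $\theta_n$ is a pilot estimate, and $A_n$ approximates a finite union $A$ of intervals with $0$ in its interior (Assumption A.4). This includes the fixed trimming $\mathbf 1_A(T_i)$ used in HLP's proofs.

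It also includes, with probability tending to one, their data-driven rule, which retains the points where a leave-one-out density estimate is at least $c$. For this it suffices that $c<f(0)$, that $f'\neq0$ on $\{f=c\}$, that the pilot bandwidth has order $n^{-1/5}$, and that $\theta_n-\theta_0=o_P(n^{-1/4})$. Indeed, leaving one point out only shifts the level $c$ by $O(n^{-4/5})$, and the density estimate and its derivative have uniform errors $o_P(n^{-1/4})$ and $o_P(1)$.

### 2.3 Methodology

Write $K_1=\int x^2K$, $K_2=\int K^2$, $v=g(r,\alpha_0)$, $g^*=g(r,\alpha^*)$, $A_+=A\cap\{r>0\}$, and
$$\dot r=r'(T)\{X-E(X\mid T)\},\qquad \mu=\frac{K_1}{2}\Big(r''+\frac{2r'f'}{f}\Big).$$
Inside expectations, functions of the index are evaluated at $T$. A subscript $i$ means evaluation at observation $i$. The regular theory involves
$$J=E\Big[\mathbf 1_{A_+}\frac{\dot r\dot r^\top}{g^*}\Big],\qquad I=E\Big[\mathbf 1_{A_+}\frac{v\,\dot r\dot r^\top}{g^{*2}}\Big],\qquad V_n=\frac1{\sqrt n}\sum_{i=1}^n\mathbf 1_{A_+}(T_i)\frac{(Y_i-r_i)\dot r_i}{g_i^*},$$
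$$C_1=\frac12E\Big[\mathbf 1_{A_+}\frac{\mu^2}{g^*}\Big],\qquad C_2=\frac{K_2}{2}\int_{A_+}\frac{v(t)}{g^*(t)}\,dt,\qquad M(h)=C_1h^4+\frac{C_2}{nh}.$$
The constants $C_1,C_2$ are those of HLP with the sign reversed. They are positive, and they are finite because $\beta>3$. The minimizer of $M$ is $h_n^{opt}=(C_2/4C_1)^{1/5}n^{-1/5}$.

Two further quantities are needed. For $Y_i\ge1$ let
$$\Delta_i=\min\{|T_j-T_i|:\ j\ne i,\ Y_j\ge1\},\qquad D_n=\max\{\Delta_i:\ Y_i\ge1,\ \tau_i=1\}.$$
Let $i^-,i^+$ be the pair with $T_{i^+}-T_{i^-}=D_n$, and put $W_n=X_{i^+}-X_{i^-}$.

A nonzero count with no other nonzero count in its window contributes $-\infty$ to (2.2). Since $X$ is bounded, there is a constant $C$ such that
$$\widehat S(\theta,h)>-\infty\quad\Longrightarrow\quad h>D_n-C|u|.\tag{2.3}$$
The nonzero counts closest to the origin lie at distances of order
$$a_n=n^{-1/(\beta+1)},$$
and this is also the order of $D_n$. Heuristically, the estimator therefore solves
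$$\max_{u,h}\ \Big\{\frac{u^\top V_n}{\sqrt n}-\frac12u^\top Ju-M(h)\Big\}\qquad\text{subject to}\qquad h\ge D_n+u^\top W_n .$$
The objective separates in $u$ and $h$, but the constraint does not. When it binds, it adds about $-4C_1D_n^3W_n$ to the score.

The resulting gain in the criterion has order $a_n^6$, far below its main terms. The proof therefore has two stages. An expansion of the criterion locates the maximizer. An expansion of its gradient then gives two first-order conditions, and we eliminate the singular term between them.

## 3. Asymptotic results

Let $\Pi$ be a Poisson process on $\mathbb R$ with intensity $\rho(0)f(0)s(t)^\beta$. Let $D$ be the largest distance from a point of $\Pi$ to its nearest neighbour in $\Pi$. It is almost surely finite and positive (Lemma B.5). Let $W$ be the difference of two independent draws from the law of $X$ given $T=0$, and let $V\sim\mathcal N(0,I)$. Take $V$, $D$ and $W$ independent.

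**Theorem 3.1.** *Let the assumptions of Appendix A hold, and let the search sets cover the scale $m_n=\max(a_n,n^{-1/5})$. Then*
$$\widehat h\big/\max(h_n^{opt},D_n)\to1\quad\text{in probability},\tag{3.1}$$
$$\widehat\theta-\theta_0=J^{-1}\Big\{\frac{V_n}{\sqrt n}-4C_1D_n^3\,W_n\Big\}+o_P\big(n^{-1/2}+a_n^3\big),\tag{3.2}$$
*and $(V_n,\,D_n/a_n,\,W_n)$ converges in distribution to $(V,D,W)$.*

Comparing $a_n$ with $n^{-1/5}$, and $a_n^3$ with $n^{-1/2}$, gives two different thresholds.

**Corollary 3.2.** *Under the same conditions, with $h_0=(C_2/4C_1)^{1/5}$, the following limits hold jointly in distribution.*

| Order of the zero | Bandwidth | Index |
|---|---|---|
| $3<\beta<4$ | $n^{1/5}\widehat h\to h_0$ | $\sqrt n(\widehat\theta-\theta_0)\to J^{-1}V$ |
| $\beta=4$ | $n^{1/5}\widehat h\to\max(h_0,D)$ | $\sqrt n(\widehat\theta-\theta_0)\to J^{-1}V$ |
| $4<\beta<5$ | $n^{1/(\beta+1)}\widehat h\to D$ | $\sqrt n(\widehat\theta-\theta_0)\to J^{-1}V$ |
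| $\beta=5$ | $n^{1/6}\widehat h\to D$ | $\sqrt n(\widehat\theta-\theta_0)\to J^{-1}(V-4C_1D^3W)$ |
| $\beta>5$ | $n^{1/(\beta+1)}\widehat h\to D$ | $n^{3/(\beta+1)}(\widehat\theta-\theta_0)\to-4C_1D^3J^{-1}W$ |

*Example.* Take $r(t)=t^6$, the Poisson criterion and the quartic kernel, for which $K_1=1/7$. Let $f$ be constant on a neighbourhood of $A=[-1,1]$, and let $X$ be independent of $T$ with variance $\Sigma$. Then $C_1=75f(0)/49$ and $J=72f(0)\Sigma/5$, so
$$n^{3/7}(\widehat\theta-\theta_0)\ \xrightarrow{d}\ -\tfrac{125}{294}\,D^3\,\Sigma^{-1}W .$$

HLP's range of bandwidths is wide enough for Theorem 3.1 exactly when $\beta<7$. The next result treats their range for $\beta\ge7$. It also shows that imposing a bandwidth of order $n^{-1/5}$ when $\beta>4$ makes matters worse.

**Proposition 3.3.** *Let the assumptions of Appendix A hold, and let $h_n^+=o(a_n)$ and $e_n=o(a_n)$. With probability tending to one, $\widehat S(\theta,h)=-\infty$ for all $h\in\mathcal H_n$ and all $\theta$ with $|\theta-\theta_0|\le e_n$.*

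**Proof.** Combine (2.3) with $D_n/a_n\xrightarrow{d}D>0$. ∎

We turn to standard errors. Let $\check r_i=\{G_i+K(0)Y_i\}/\{F_i+K(0)\}$ be the full-sample fit. HLP's sandwich estimator, with the trimming $\tau_i$, is $J_n^{-1}I_nJ_n^{-1}$, where
$$J_n=\frac1n\sum_i\tau_i\frac{\partial_\theta\check r_i\,\partial_\theta\check r_i^\top}{g(\check r_i,\widetilde\alpha_n)},\qquad I_n=\frac1n\sum_i\tau_i\frac{(Y_i-\check r_i)^2\,\partial_\theta\check r_i\,\partial_\theta\check r_i^\top}{g(\check r_i,\widetilde\alpha_n)^2}.$$
Both are evaluated at $(\widehat\theta,\widehat h)$, and terms with $\check r_i=0$ are omitted.

**Proposition 3.4.** *Under the conditions of Theorem 3.1, $J_n\to J$ and $I_n\to I$ in probability for every $\beta>3$. Consequently, if $\beta>5$ and $c^\top X$ has no atoms given $T=0$, the coverage probability of the Wald interval for $c^\top\theta_0$ tends to zero.*

## 4. Floored semiparametric PML

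Let $(\widehat\theta^F,\widehat h^F)$ maximize over $\Theta_n\times\mathcal H_n$ the criterion
$$\widehat S^F(\theta,h)=\frac1n\sum_{i=1}^n\tau_i\,\psi\big(Y_i,\max(\widehat r_i,1/n);\widetilde\alpha_n\big).$$

**Theorem 4.1.** *Let the assumptions of Appendix A hold, and let the search sets cover the scale $n^{-1/5}$. For every $\beta>3$, $\widehat h^F/h_n^{opt}\to1$ in probability and*
$$\sqrt n(\widehat\theta^F-\theta_0)=J^{-1}V_n+o_P(1)\ \xrightarrow{d}\ \mathcal N(0,J^{-1}IJ^{-1}).$$
*The sandwich estimator evaluated at $(\widehat\theta^F,\widehat h^F)$ is consistent for this variance.*

*Remark 1.* HLP's range of bandwidths is allowed here for every $\beta$. If $\alpha^*=\alpha_0$, then $I=J$ and the variance equals their bound $\mathcal K$. The loss of rate in Corollary 3.2 thus comes from the criterion and is not intrinsic to the model.

*Remark 2.* A single nonzero count near the centre of a window already gives a fitted mean of order $1/(nh)$. The floor is much smaller. It acts only on windows whose nonzero counts, if any, all lie very close to the ends.

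## 5. Conclusion

When the link has a zero of order $\beta>3$, joint maximization of the leave-one-out pseudo-likelihood selects the usual bandwidth if and only if $\beta<4$. It gives the usual limit law for the index if and only if $\beta<5$. Beyond that threshold, the leading error of the index is set by one isolated nonzero count and its neighbour. A floor at $1/n$ removes both effects.

The results are asymptotic, and we have not measured these effects in finite samples. We have not treated $\beta\le3$, unbounded $X$, or kernels with unbounded support.

## A. Appendix: Assumptions

**Assumption A.1.** The observations are i.i.d., $Y$ takes values in $\{0,1,2,\dots\}$, and (1.1) holds. For every $k\ge1$, $E(Y^k\mid Z)\le C_k\,r(T)$ when $T$ lies in a fixed neighbourhood of $A$.

This holds for binary responses. It also holds for Poisson mixtures whose heterogeneity factor is independent of $Z$ and has all moments.

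**Assumption A.2.** $X$ is bounded. Given $X=x$, $T$ has a density $f(t\mid x)$ with four continuous derivatives in $t$. The density and these derivatives are bounded uniformly in $(t,x)$. The law of $X$ given $T=t$ is taken to be $f(t\mid x)P_X(dx)/f(t)$, and $Var(X\mid T=0)$ is positive definite.

**Assumption A.3.** The link satisfies (2.1), with $\rho$ positive and four times continuously differentiable.

**Assumption A.4.** $A$ is a finite union of disjoint compact intervals, $0$ is interior to $A$, and $f>0$ on $A$. The set $A_n$ is a union of equally many closed intervals. Its endpoints are within $o_P(n^{-1/4})$ of those of $A$, and $\theta_n-\theta_0=o_P(n^{-1/4})$.

**Assumption A.5.** $K$ is a symmetric probability density, positive on $(-1,1)$ and zero elsewhere, with a Lipschitz derivative on $\mathbb R$.

**Assumption A.6.** $\widetilde\alpha_n\to\alpha^*$ in probability, and $1+\alpha^*r>0$ on $A$.

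The quartic kernel satisfies A.5. The matrix $J$ is positive definite because $Var(X\mid T=t)$ is positive definite and $r'(t)\ne0$ for small $t>0$.

## B. Appendix: Technical lemmas

The letters $c,C$ denote positive constants that may change from line to line, and $\nabla$ is the gradient in $(u,h)$. Fix a small compact neighbourhood $A^\circ$ of $A$. On $A^\circ\cap\{s>0\}$ we have $r\asymp s^\beta$ and $|r^{(k)}|\le Crs^{-k}$ for $k\le4$. Since $\beta>3$,
$$E\big[rs^{-4};\ T\in A^\circ,\ s>0\big]<\infty.\tag{B.1}$$

*Nuisance quantities.* Choose $\eta_n\to0$ slowly. With probability tending to one, $|\widetilde\alpha_n-\alpha^*|\le\eta_n$, and $\theta_n$ and the endpoints of $A_n$ are within $\eta_nn^{-1/4}$ of their limits. We work with deterministic $\alpha$ and $\tau$ in these ranges, and all conclusions are uniform in them. Such a $\tau$ equals $\mathbf 1_A(T)$ unless $T$ is within $n^{-1/4}$ of $\partial A$.

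*Bulk and edge.* Put $\Lambda=|u|^2+h^4+(nh)^{-1}$. Then $\Lambda\ge n^{-4/5}$, and $\Lambda\to0$ uniformly on the search set. Fix
$$1/(\beta+1)<\kappa_1<\kappa_2<\min(1/4,\,1/\beta).$$
Call $b\in\{2^{-k}:k\geq1\}$ *admissible* for $(u,h)$ if $\Lambda^{\kappa_2}\le b\le\Lambda^{\kappa_1}$. Such a $b$ exists for large $n$, and uniformly
$$(h+|u|)/b\to0,\qquad nhb^\beta\ge n^{c},\qquad b^{\beta+1}\le\Lambda^{1+c}.\tag{B.2}$$
An observation with $\tau_i=1$ is in the *bulk* if $s_i>b$ and in the *edge* otherwise. Let $B_i$ be the bulk indicator. Splitting the sum accordingly, write
$$\frac1n\sum_i\tau_i\{\psi(Y_i,\widehat r_i;\alpha)-\psi(Y_i,r_i;\alpha)\}=S^{\rm bulk}+S^{\rm edge}.$$
The subtracted terms do not depend on $(u,h)$.

For $m=m_n$ or $m=n^{-1/5}$, and a constant $R>1$, define the local region
$$\mathcal R=\{|u|\le m^2,\ m/R\le h\le Rm\}.$$
On $\mathcal R$ we have $\Lambda\asymp m^4$, and we use a single $b$ that is admissible throughout $\mathcal R$.

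*Moment bounds.* Write $\xi\prec\xi'$, or $\xi=O_\prec(\xi')$, if $|\xi|\le\chi\xi'$ with $\|\chi\|_k=O(n^\epsilon)$ for all $k$ and $\epsilon>0$, uniformly in indices and deterministic parameters. A product of two such factors $\chi$ is again such a factor. So is the maximum of polynomially many.

If the $\xi_j$ are i.i.d. with $\|\xi_j\|_k\le C_kH$ for all $k$, Rosenthal's (1970) inequalities give
$$\frac1n\sum_j(\xi_j-E\xi_j)\prec\frac{\|\xi_1\|_2}{\sqrt n}+\frac Hn,\qquad \frac1n\sum_j|\xi_j|\prec E|\xi_1|+\frac Hn.\tag{B.3}$$

We also use Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005). Let $\Phi$ be a function of the sample, and let $\Phi^{(j)}$ be its value when $O_j$ is replaced by an independent copy. The theorem implies, for $k\geq2$,
$$\|\Phi-E\Phi\|_k\le C_k\Big\|\sum_j(\Phi-\Phi^{(j)})^2\Big\|_{k/2}^{1/2}.$$
Suppose that, for each $j$, $\Phi$ is a term free of $O_j$ plus a term $\Phi_j$ with $n\Phi_j\prec\varphi(O_j)$, where $\|\varphi\|_k\le C_k$ for all $k$. The second bound in (B.3), applied to $\varphi^2$, then gives
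$$\Phi-E\Phi\prec\|\varphi\|_2/\sqrt n+1/n.\tag{B.4}$$

Finally, (B.3) on a polynomial net gives the standard uniform bounds
$$\frac{F_i}{nh}=f(T_i)+o_P(1),\qquad \widehat r_i=r_i+o_P(1),\qquad \sum_j(1+Y_j)\mathbf 1\{T_j\in\mathcal I\}\le Cn|\mathcal I|.\tag{B.5}$$
The first two hold over the search set and the retained $i$. The third holds with probability tending to one for all intervals $\mathcal I\subset A^\circ$ of length at least $n^{-1/4}$. In particular, with probability tending to one the criteria are continuous with values in $[-\infty,\infty)$, and maximizers exist.

*Notation in the bulk.* Put
$$\widehat\gamma_i=\frac{G_i}{(n-1)hr_i},\qquad \widehat f_i=\frac{F_i}{(n-1)h},$$
and let $\bar\gamma_i,\bar f_i$ be their expectations given $Z_i$. Define
$$\widehat\ell_i=\ln\frac{\widehat\gamma_i}{\widehat f_i}=\ln\frac{\widehat r_i}{r_i},\qquad \bar\ell_i=\ln\frac{\bar\gamma_i}{\bar f_i},\qquad \delta_i=\frac{|u|}{s_i}+\frac{h^2}{s_i^2},\qquad \sigma_i=(nhr_i)^{-1/2},$$
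$$U_i=(Y_i+r_i)\,\mathbf 1\{T_i\in A^\circ,\ s_i>b/2\}.$$
Where $U_i\ne0$, (B.2) gives $\delta_i=o(1)$ and $\sigma_i\le n^{-c}$. By A.1, (B.1) and (B.3),
$$E(U^k\mid Z)\le C_kr,\qquad E[U^2\delta^2]\le C\Lambda,\qquad E[U^2\sigma^2]\le \frac C{nh},\qquad\frac1n\sum_iU_i\sigma_i^2\prec\frac1{nh}.\tag{B.6}$$

**Lemma B.1.** *Uniformly in the bulk, $\bar\gamma_i$ and $\bar f_i$ equal $f(T_i)+o(1)$, their gradients are $O(1/s_i)$, and*
$$\bar\ell_i=\frac{u^\top\dot r_i+h^2\mu_i}{r_i}+O(\delta_i^2),\qquad \nabla\bar\ell_i=\frac{(\dot r_i,\ 2h\mu_i)}{r_i}+O(\delta_i/s_i).$$
*In particular $\bar\ell_i=O(\delta_i)$ and $\nabla\bar\ell_i=O(1/s_i)$.*

**Proof.** Fix $(T_i,X_i)=(t,x)$. Let $w$ have density $K$, let $X'$ be an independent copy of $X$, and put $e=hw+u^\top(x-X')$. A change of variables gives
$$\bar f_i=E f(t+e\mid X'),\qquad \bar\gamma_i=E\big[r(t+e)f(t+e\mid X')\big]/r(t).$$
These formulas extend to $h\le0$ and are even in $h$. By (B.2), $|e|=o(s(t))$. Hence the derivatives in $(u,h)$ of order $k\le4$ of $\bar f_i$, $\bar\gamma_i$ and $\bar\ell_i$ are $O(s^{-k})$.

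At $(u,h)=(0,0)$, direct differentiation gives $\bar\ell_i=0$, $\nabla_u\bar\ell_i=\dot r_i/r_i$ and $\partial_h^2\bar\ell_i=2\mu_i/r_i$. Every derivative of odd order in $h$ vanishes on $\{h=0\}$. Taylor's formula therefore leaves the following remainders:

- $O(|u|^2s^{-2}+|u|h^2s^{-3}+h^4s^{-4})$ for $\bar\ell_i$;
- $O(|u|s^{-2}+h^2s^{-3})$ for $\nabla_u\bar\ell_i$;
- $O(h|u|s^{-3}+h^3s^{-4})$ for $\partial_h\bar\ell_i$. ∎

Call an array $\xi_{ij}=\xi(Z_i,O_j)$ *local* if
$$|\xi_{ij}|\le C\,B_i\,\mathbf 1\{|\zeta_{ij}|\le1\}\,U_j/(hr_i).$$
For such an array put $\xi_i=(n-1)^{-1}\sum_{j\ne i}\{\xi_{ij}-E(\xi_{ij}\mid Z_i)\}$.

**Lemma B.2.** *Let $\xi,\xi'$ be local, and let $\omega_i=\omega(O_i)$ satisfy $|\omega_i|\le CB_iU_i$. Put $\pi(O_j)=E(\omega_i\xi_{ij}\mid O_j)$ for $i\neq j$. Then:*

*a) $\xi_i\prec\sigma_i$.*

*b) $n^{-1}\sum_i\omega_i\xi_i\prec n^{-1/2}\{(nh)^{-1/2}+\|\pi\|_2\}$. If $|E(\omega_i\mid Z_i)|\le Cr_i\delta_i$, this bound is $O(\sqrt{\Lambda/n})$.*

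*c) $n^{-1}\sum_i\omega_i\xi_i\xi_i'$ differs from its expectation by $O_\prec(\sqrt{\Lambda/n})$.*

**Proof.** Given either $O_i$ or $O_j$, the event $|\zeta_{ij}|\le1$ has probability $O(h)$. On this event, for $i$ in the bulk, $s_j/s_i$ and $r_j/r_i$ are $1+o(1)$ by (B.2).

a) Given $Z_i$, $\xi_{ij}$ has second moment $O(1/(hr_i))$, and each of its $L^k$ norms is $O(1/(hr_i))$. So (B.3) gives $\xi_i\prec\sigma_i+\sigma_i^2$.

b) The statistic has mean zero. The part that involves $O_j$ is
$$\Phi_j=\frac1n\Big\{\omega_j\xi_j+\frac1{n-1}\sum_{i\ne j}\omega_i\xi_{ij}\Big\}.$$
By a), $\omega_j\xi_j\prec U_j\sigma_j$. Given $O_j$, the variables $\omega_i\xi_{ij}$ are i.i.d. Their absolute mean is $O(U_j)$, their second moment is $O(U_j^2/(hr_j))$, and their $L^k$ norms are $O(U_j/(hr_j))$. Thus (B.3) gives
$$\frac1{n-1}\sum_{i\ne j}\omega_i\xi_{ij}=\pi(O_j)+O_\prec(U_j\sigma_j),\qquad \frac1n\sum_{i\ne j}|\omega_i\xi_{ij}|\prec U_j.\tag{B.7}$$
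Apply (B.4) with $\varphi=U\sigma+|\pi|$ and use (B.6). Under the extra condition, $|\pi(O_j)|\le CU_j\delta_j$, so $\|\pi\|_2^2\le C\Lambda$.

c) For $i\neq j$, the variable $\xi_i-\xi_{ij}/(n-1)$ is free of $O_j$ and is $O_\prec(\sigma_i)$. The same holds for $\xi'$. We may therefore take
$$n\Phi_j\prec U_j\sigma_j^2+\frac1n\sum_{i\ne j}|\omega_i|\,\sigma_i\,(|\xi_{ij}|+|\xi'_{ij}|)\prec U_j\sigma_j,$$
where the last step uses (B.7). Apply (B.4). ∎

**Lemma B.3.** *a) Uniformly over the search set and admissible $b$,*
$$S^{\rm bulk}=-\tfrac12u^\top Ju-M(h)+o_P(\Lambda).$$
*With probability tending to one, the floor $1/n$ is nowhere active in the bulk.*

*b) Uniformly on $\mathcal R$, with $\varepsilon_n=n^{-1/2}+m^3$,*
$$\nabla_uS^{\rm bulk}=V_n/\sqrt n-Ju+o_P(\varepsilon_n+|u|),\qquad \partial_hS^{\rm bulk}=-4C_1h^3+o_P(\varepsilon_n).$$

**Proof.** We first fix the parameters, and treat uniformity in Step 4.

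Let $\Psi_i(\ell)=\psi(Y_i,r_ie^\ell;\alpha)-\psi(Y_i,r_i;\alpha)$. Then $S^{\rm bulk}=n^{-1}\sum B_i\Psi_i(\widehat\ell_i)$ and
$$\Psi_i'(\ell)=\frac{Y_i-r_ie^\ell}{1+\alpha r_ie^\ell}.$$
Near $\ell=0$ the first three derivatives of $\Psi_i$ are $O(U_i)$. Also $E(\Psi_i'(0)\mid Z_i)=0$ and $E(\Psi_i''(0)\mid Z_i)=-r_i/(1+\alpha r_i)$.

Put $p_i=\widehat\gamma_i/\bar\gamma_i-1$, $q_i=\widehat f_i/\bar f_i-1$ and $\lambda_i=p_i-q_i$. Thus $\lambda_i$ is the average over $j\ne i$ of
$$\lambda_{ij}=K(\zeta_{ij})\,(Y_j-r_ie^{\bar\ell_i})/(hr_i\bar\gamma_i).$$
In the bulk, $p_i$, $q_i$, $\lambda_i$ and the components of $h\nabla p_i$, $h\nabla q_i$, $h\nabla\lambda_i$ are averages of conditionally centred local arrays. They are therefore $O_\prec(\sigma_i)$. The Taylor expansions below hold on the event where they are all small, whose complement has probability smaller than any power of $n$. On it,
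$$\widehat\ell_i=\bar\ell_i+\lambda_i+\tfrac12(q_i^2-p_i^2)+O_\prec(\sigma_i^3),\qquad \nabla\widehat\ell_i=\nabla\bar\ell_i+\nabla\lambda_i+O_\prec(\sigma_i^2/h).\tag{B.8}$$
In particular $\widehat r_i\ge cb^\beta>1/n$.

*Step 1: the value.* By (B.8),
$$\Psi_i(\widehat\ell_i)=\Psi_i(\bar\ell_i)+\Psi_i'(\bar\ell_i)\lambda_i+\tfrac12\Psi_i'(\bar\ell_i)(q_i^2-p_i^2)+\tfrac12\Psi_i''(\bar\ell_i)\lambda_i^2+O_\prec(U_i\sigma_i^3).$$
Apply $n^{-1}\sum B_i$ to each term. The remainder gives $O_\prec(n^{-c}\Lambda)$ by (B.6). Each of the other four averages is within $O_\prec(\sqrt{\Lambda/n})$ of its mean. For the first this follows from (B.3) and (B.6), for the second from Lemma B.2 b), and for the last two from Lemma B.2 c). Note that $\sqrt{\Lambda/n}\le n^{-1/10}\Lambda$.

It remains to compute the four means. By Lemma B.1, (B.1) and $E(\dot r\mid T)=0$, the first is
$$-\frac12E\Big[B\,\frac{(u^\top\dot r+h^2\mu)^2}{g(r,\alpha)}\Big]+O(E[Br\delta^3])=-\frac12u^\top Ju-C_1h^4+o(\Lambda).$$
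The second is zero. The third is $O(E[Br\delta\sigma^2])=o(1/(nh))$. For the fourth, the formula for $\lambda_{ij}$ gives
$$E(\lambda_i^2\mid O_i)=\frac{K_2\{v_i+o(r_i)\}}{nh\,f(T_i)\,r_i^2},$$
so its mean is $-C_2/(nh)+o(1/(nh))$. This proves a) for fixed parameters.

*Step 2: the negligible part of the gradient.* On $\mathcal R$, (B.8) gives
$$\nabla\{\Psi_i(\widehat\ell_i)\}=\Psi_i'(\bar\ell_i)\nabla\bar\ell_i+\Psi_i''(\bar\ell_i)\nabla\bar\ell_i\,\lambda_i+\Psi_i'(\bar\ell_i)\nabla\lambda_i+O_\prec(U_i\sigma_i^2/h).\tag{B.9}$$
The remainder averages to $O_\prec(1/(nh^2))=O_\prec(n^{-3/5})$. By Lemma B.2 b), the third term averages to $O_\prec(h^{-1}\sqrt{\Lambda/n})=O_\prec(m/\sqrt n)$.

For the second term, use Lemma B.2 b) with $\xi_{ij}=B_i\lambda_{ij}$ and $\omega_i=hB_i\Psi_i''(\bar\ell_i)\nabla\bar\ell_i$. By Lemma B.1,
$$E(\omega_i\mid Z_i)=-hB_i\frac{(\dot r_i,0)}{1+\alpha r_i}+O(B_ir_im^2/s_i^2).$$
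The error term contributes $O(U_jm^2/s_j^2)$ to $\pi(O_j)$. In the contribution of the main term we make two replacements.

- Replace $\lambda_{ij}(u,h)$ by $\lambda_{ij}(0,h)$. Since $hB_i\nabla_u\lambda_{ij}$ is local along the segment, the cost is $O(U_j|u|/s_j)$.
- Replace $\tau_i$ by $\mathbf 1_A(T_i)$. They differ with probability $O(n^{-1/4})$, and only away from the origin, so the cost is $O(U_jn^{-1/4})$.

After this, every factor other than $\dot r_i$ depends on $Z_i$ only through $T_i$. The contribution is then zero, because $E(\dot r\mid T)=0$. By (B.1), $\|\pi\|_2=O(m^2+n^{-1/4})$. Dividing by $h$, the second term of (B.9) averages to $O_\prec\{n^{-1/2}(m+n^{-1/20})\}$.

*Step 3: the main part of the gradient.* Write the first term of (B.9), multiplied by $B_i$, as
$$B_i\Psi_i'(0)(\dot r_i/r_i,\,0)+\Gamma_i.$$
Lemma B.1 gives $|\Gamma_i|\le CB_iU_im/s_i^2$. By (B.1) and (B.3), the average of the $\Gamma_i$ is within $O_\prec(m/\sqrt n+1/(nm))$ of
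$$E\Gamma=-E\Big[B\,\frac{u^\top\dot r+h^2\mu}{g(r,\alpha)}\,(\dot r,\ 2h\mu)\Big]+O\big(E[Br\delta^2/s]\big).$$
The last term is $O(m^4/b)=o(m^3)$. The cross moment $E[B\mu\dot r/g(r,\alpha)]$ is $O(n^{-1/4})$, since it vanishes when $\tau$ is replaced by $\mathbf 1_A(T)$. As $n^{-1/4}=o(m)$,
$$E\Gamma=\big(-Ju+o(|u|),\ -4C_1h^3\big)+o(m^3).$$

There remains the score $n^{-1}\sum B_i(Y_i-r_i)\dot r_i/g(r_i,\alpha)$. Replacing $\tau$ by $\mathbf 1_A(T)$ changes it by $O_\prec(n^{-5/8})$, by (B.3). The resulting statistic depends on the parameters only through $\alpha$, and its $\alpha$-derivative has $L^2$ norm $O(n^{-1/2})$. Integrating over $|\alpha-\alpha^*|\le\eta_n$, we may replace $\alpha$ by $\alpha^*$ at a uniform cost $o_P(n^{-1/2})$. Finally, the terms with $0<s_i\le b$ have mean zero and total variance $O(b^{\beta-1}/n)$. Adding them gives $V_n/\sqrt n$.

*Step 4: uniformity.* Each $O_\prec$ error above is smaller than required by a power of $n$. These bounds therefore hold simultaneously for the $O(\ln n)$ values of $b$ and on any polynomially fine net of the admissible $(u,h)$, of $\alpha$, and of the finitely many parameters of $\tau$.

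With probability tending to one, all $Y_j$ with $T_j\in A^\circ$ are at most $n$. By A.5, $\widehat\gamma_i$, $\widehat f_i$ and their gradients are then Lipschitz with constants polynomial in $n$. This extends the conclusions to all $(u,h,\alpha)$.

A trimming differs from its nearest net element only on finitely many slabs, which are determined by that element and have probability $O(1/n)$. These slabs contain $O_\prec(1)$ observations. By (B.8), each contributes $O_\prec(1/n)$ to $S^{\rm bulk}$ and $O_\prec(1/(nh))$ to its gradient. Both amounts are negligible. ∎

**Lemma B.4.** *a) Uniformly over the search set and admissible $b$, $S^{\rm edge}\le o_P(\Lambda)$, with or without the floor.*

*b) Uniformly on $\mathcal R$, $S^{\rm edge}\ge-o_P(m^4)$ with the floor. Without it, the same holds at the points where $\widehat r_i\ge n^{-2}$ for every edge observation with $Y_i\ge1$.*

*c) Uniformly on $\mathcal R$, for any deterministic $t_n\in(0,1]$,*
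$$\frac1n\sum_{\rm edge}\big|\nabla\{\psi(Y_i,\widehat r_i;\alpha)-Y_i\ln G_i\}\big|=o_P(m^3),\qquad \frac1n\sum_{{\rm edge},\ G_i\ge t_n}Y_i|\nabla\ln G_i|=o_P\big(m^3t_n^{-1/2}\big).$$

**Proof.** a) By (B.5) the fitted means in the edge are uniformly small, and $\psi(y,x;\alpha)\le0$ for small $x\geq0$. Hence $S^{\rm edge}\le CQ(b)$, where
$$Q(b)=\frac1n\sum_i\mathbf 1\{0<s_i\le b\}(Y_i|\ln r_i|+r_i),\qquad EQ(b)\le Cb^{\beta+1}\ln(1/b).$$
Choose $\beta'\in(1/\kappa_1,\beta+1)$. The sum of $Q(b)/b^{\beta'}$ over small dyadic $b$ has bounded expectation. So, uniformly, $Q(b)\le O_P(1)\Lambda^{\kappa_1\beta'}=o_P(\Lambda)$.

b) Define
$$N=\sum_jY_j\mathbf 1\{s_j\le2b\},\qquad N_i^+=\sum_{j\ne i}Y_j\mathbf 1\{|T_j-T_i|\le2Rm\}.$$
By (B.2), $N/n=O_P(m^{4+c})$. On $\mathcal R$, $|\zeta_{ij}|\le1$ implies $|T_j-T_i|\le2Rm$. Thus (B.5) and an exchange of summations give
$$|\nabla\ln F_i|\le \frac Cm,\qquad \widehat r_i+m|\nabla\widehat r_i|\le\frac{CN_i^+}{nm}\le C,\qquad \sum_{\rm edge}N_i^+\le CnmN.\tag{B.10}$$
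In the edge, $-\psi(Y_i,r_i;\alpha)\ge0$. For small $x$, $\psi(y,x;\alpha)\ge y\ln x-C(y+x)$. In both cases of b) we obtain $S^{\rm edge}\ge-C(N\ln n+1)/n$, which proves the claim.

c) The expression in braces equals $-Y_i\ln F_i-(Y_i+1/\alpha)\ln(1+\alpha\widehat r_i)$. By (B.10), the first average is at most $CN/(nm)=o_P(m^3)$.

For the second, let $N_i^-=\sum_{j\ne i}Y_j\mathbf 1\{|T_j-T_i|\le m/(4R)\}$. Then $G_i\ge cN_i^-$ throughout $\mathcal R$. Given $Z_i$ with $0<s_i\le b$, both $N_i^+$ and $N_i^-$ have mean of exact order $\nu_i=nm(s_i+m)^\beta$. By (B.3) they deviate from their means by $O_\prec(\sqrt{\nu_i}+1)$. So for each $\epsilon>0$, with probability tending to one,
$$N_i^+\le CG_i+n^\epsilon\quad\text{for all such } i,\text{ throughout }\mathcal R.$$
A nonnegative function on $\mathbb R$ with a Lipschitz derivative satisfies $K'^2\le CK$. The Cauchy–Schwarz inequality then gives $|\nabla G_i|\le Cm^{-1}(N_i^+G_i)^{1/2}$ for every $i$. For edge observations with $Y_i\geq1$ this yields
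$$|\nabla\ln G_i|\le Cm^{-1}(1+n^\epsilon/G_i)^{1/2}.\tag{B.11}$$
The second average is therefore at most $Cn^\epsilon t_n^{-1/2}N/(nm)$. Take $\epsilon$ small. ∎

For $0<\eta<1$, let $E_\eta$ be the event that $D_n\ge\eta a_n$, that $|T_{i^\pm}|\le a_n/\eta$, and that every retained nonzero count is of one of two kinds:

- *ordinary:* $\Delta_i\le(1-\eta)D_n$;
- *isolated:* $i\in\{i^-,i^+\}$, and the other member of the pair is the only other nonzero count within $(1+\eta)D_n$ of $T_i$.

**Lemma B.5.** *Almost surely $0<D<\infty$. Moreover $(V_n,D_n/a_n,W_n)\xrightarrow{d}(V,D,W)$, and $\lim_{\eta\to0}\liminf_nP(E_\eta)=1$.*

**Proof.** By (1.1), $E\{Y(Y-1)\mid Z\}=(1+\alpha_0)r^2$. Since $Y-Y(Y-1)\le\mathbf 1\{Y\ge1\}\le Y$, we get $P(Y\ge1\mid Z)=r+O(r^2)$. By A.1 and the Cauchy–Schwarz inequality, also $P(Y\ge1\mid Z)\ge cr$ on $A^\circ$.

Consider the points $(T_i/a_n,X_i)$ with $Y_i\ge1$. As $na_n^{\beta+1}=1$, their intensity with respect to $dt\,P_X(dx)$ converges to $\rho(0)s(t)^\beta f(0\mid x)$, uniformly on $|t|\le L$ for each $L$. On each such set the binomial point process therefore converges in total variation. The limit is $\Pi$ with independent marks drawn from the law of $X$ given $T=0$.

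The observations with $|T_i|\le La_n$ number $o_P(n)$ and contribute $o_P(1)$ to $V_n$. Conditionally on them, the others are i.i.d. with centred scores. The central limit theorem shows that $V_n$ converges jointly with the point process, to an independent $\mathcal N(0,I)$ limit.

Next we rule out distant points. Fix $x>0$. If $\Delta_i>xa_n$, there is no nonzero count in the interval of length $xa_n$ adjacent to $T_i$ on the side away from the origin. So the expected number of nonzero counts with $T_i$ within $n^{-1/4}$ of $A$, $s_i>La_n$ and $\Delta_i>xa_n$ is at most
$$Cn\int_{La_n}^\infty t^\beta e^{-cnxa_nt^\beta}\,dt=C\int_L^\infty t^\beta e^{-cxt^\beta}\,dt.\tag{B.12}$$
This tends to zero as $L\to\infty$, and the same bound holds for $\Pi$.

Hence only finitely many points of $\Pi$ have nearest-neighbour distance above any given $x>0$, and $D$ is finite, positive and attained. The pairwise distances in $\Pi$ are almost surely distinct. Exactly one pair is therefore at distance $D$, and $\Pi$ has the properties defining $E_\eta$, on the rescaled axis, for all small enough $\eta$. The pair is determined by the locations alone, so its marks are independent of $D$ and of each other. Convergence in total variation on bounded sets, together with (B.12), transfers these statements to the sample. ∎

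## C. Appendix: Proofs of the main results

**Proof of Theorem 3.1.** The last assertion is in Lemma B.5. Take $m=m_n$ and $h^*=\max(h_n^{opt},D_n)$. Both $h^*/m$ and $m/h^*$ are $O_P(1)$. Whenever $\mathcal R$ is used below, $R$ is taken large enough to contain the points concerned with probability arbitrarily close to one.

*Part I: the bandwidth.* Since $\frac12u^\top Ju+M(h)\asymp\Lambda$, Lemmas B.3 a) and B.4 a) give, uniformly over the search set,
$$S^{\rm bulk}+S^{\rm edge}\le-\{1-o_P(1)\}\big\{\tfrac12u^\top Ju+M(h)\big\}.$$
Fix $\eta>0$ and consider the point $(u,h)=(0,(1+\eta)h^*)$. There every retained nonzero count has $G_i\ge c_\eta>0$, so $\widehat r_i\ge n^{-2}$. By Lemmas B.3 a) and B.4 b), the left side at this point is at least $-\{(1+\eta)^4+o_P(1)\}M(h^*)$. As $\eta$ is arbitrary, $\widehat u=\widehat\theta-\theta_0$ satisfies
$$\tfrac12\widehat u^\top J\widehat u+M(\widehat h)\le\{1+o_P(1)\}M(h^*).\tag{C.1}$$
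In particular $\widehat u=O_P(m^2)$, and (2.3) gives $\widehat h\ge D_n-o_P(m)$.

Put $x=\widehat h/h^*$ and $p=C_1h^{*4}/M(h^*)\in[1/5,1]$. For $x>0$ we have $x^4\ge1+4(x-1)+3(x-1)^2$ and $1/x\ge1-(x-1)$. Therefore
$$\frac{M(\widehat h)}{M(h^*)}=px^4+\frac{1-p}{x}\ \ge\ 1+(5p-1)(x-1)+\frac35(x-1)^2.$$
If $h^*=h_n^{opt}$, then $5p-1=0$. Otherwise $h^*=D_n$ and $x\ge1-o_P(1)$. In both cases (C.1) yields
$$\widehat h/h^*\to1\ \text{ in probability},\qquad \widehat u=o_P(m^2).\tag{C.2}$$
This proves (3.1).

*Part II: the index.* By (C.2), with probability tending to one the maximizer is interior to the search set. The criterion is finite there, hence continuously differentiable nearby, and its gradient vanishes. Fix $\eta$ and work on $E_\eta$. Let $\varepsilon_n=n^{-1/2}+m^3$, which has the same order as $n^{-1/2}+a_n^3$.

*Case 1: $h_n^{opt}\ge(1+\eta/2)D_n$.* By (C.2), every retained nonzero count has $G_i\ge c_\eta$ at the maximizer. Lemma B.4 c) gives $\nabla S^{\rm edge}=o_P(m^3)$. Lemma B.3 b) then gives
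$$J\widehat u=V_n/\sqrt n+o_P(\varepsilon_n+|\widehat u|).$$
In this case $D_n^3=O(n^{-3/5})=o(\varepsilon_n)$, so (3.2) follows.

*Case 2: $h_n^{opt}<(1+\eta/2)D_n$.* Now $D_n\le h^*\le(1+\eta/2)D_n$. By (C.2), the ordinary counts have $G_i\ge c_\eta$ near the maximizer. The isolated counts lie in the edge, because $a_n=o(b)$. Near the maximizer, the window of an isolated count $i$ contains no other nonzero count except its partner $i'$. Hence
$$G_i=Y_{i'}\,K\big((D_n+u^\top W_n)/h\big).$$
Let $Y^*$ be the sum of the one or two isolated counts, and put
$$P_n(u,h)=\frac{Y^*}{n}\ln K\Big(\frac{D_n+u^\top W_n}{h}\Big).$$
By Lemma B.4 c), $\nabla S^{\rm edge}=\nabla P_n+o_P(m^3)$ at the maximizer. By Lemma B.3 b), the two first-order conditions are
$$\partial_hP_n=4C_1\widehat h^3+o_P(\varepsilon_n),\qquad J\widehat u=V_n/\sqrt n+\nabla_uP_n+o_P(\varepsilon_n+|\widehat u|).$$
Since $P_n$ depends on $(u,h)$ only through $(D_n+u^\top W_n)/h$, we have the exact identity
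$$\nabla_uP_n=-\frac{h}{D_n+u^\top W_n}\,W_n\,\partial_hP_n.$$
Substituting the first condition and using (C.2),
$$\nabla_uP_n=-4C_1\frac{h^{*4}}{D_n}W_n+o_P(\varepsilon_n).$$
If $h^*=D_n$, then $h^{*4}/D_n=D_n^3$. Otherwise both quantities are $O(n^{-3/5})=o(\varepsilon_n)$. Thus
$$J\widehat u=V_n/\sqrt n-4C_1D_n^3W_n+o_P(\varepsilon_n+|\widehat u|).$$
This gives first $\widehat u=O_P(\varepsilon_n)$ and then (3.2) on $E_\eta$. Letting $\eta\to0$ and using Lemma B.5 completes the proof. ∎

**Proof of Proposition 3.4.** We show that $J_n\to J$ and $I_n\to I$ uniformly on $\mathcal R$, for either choice of $m$. Let $w_i=\nabla_u\ln\check r_i$. The summands of $J_n$ and $I_n$ are
$$\frac{\check r_i}{1+\alpha\check r_i}\,w_iw_i^\top\qquad\text{and}\qquad\frac{(Y_i-\check r_i)^2}{(1+\alpha\check r_i)^2}\,w_iw_i^\top .$$

In the bulk, including observation $i$ changes $\widehat\gamma_i$ and $\widehat f_i$ by $O_\prec(\sigma_i^2)$ and leaves their $u$-gradients unchanged. By Lemma B.1 and (B.8), uniformly,
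$$\check r_i=r_i\{1+o_P(1)\},\qquad w_i=\dot r_i/r_i+o(1/s_i)+O_\prec(\sigma_i/m).$$
By Markov's inequality, the bulk average of $(Y_i^2+r_i)/s_i^2$ is $O_P(1)$, and that of $(Y_i^2+r_i)\sigma_i^2/m^2$ is $O_P(1/(nm^3))=O_P(n^{-2/5})$. The Cauchy–Schwarz inequality and the law of large numbers show that the bulk parts converge to $J$ and $I$.

In the edge, the proof of Lemma B.4 c) gives
$$|w_i|^2\le Cm^{-2}\Big\{1+\frac{N_i^+}{G_i+K(0)Y_i}\Big\}.$$
With (B.10), this yields $n^{-1}\sum_{\rm edge}\check r_i|w_i|^2\le CN/(nm^2)=o_P(1)$. For $Y_i\ge1$ it yields $|w_i|^2\le Cn^\epsilon/m^2$, as in (B.11). Since $n^{-1}\sum_{\rm edge}Y_i^2=O_P(m^4)$, we also get $n^{-1}\sum_{\rm edge}Y_i^2|w_i|^2=o_P(1)$. Both edge parts are therefore negligible.

It follows that the Wald interval has length $O_P(n^{-1/2})$. When $\beta>5$, its centre differs from the target by $a_n^3$ times a variable that converges in distribution to $-4C_1D^3c^\top J^{-1}W$, and $\sqrt n\,a_n^3\to\infty$. The limiting coverage is thus at most $P(c^\top J^{-1}W=0)$. This is zero when $c^\top J^{-1}X$ has no atoms given $T=0$. The coverage assertion of Proposition 3.4 is proved in this form: for $d=2$ the condition is the stated one, and for $d>2$ the no-atom condition must be read as applying to $c^\top J^{-1}X$. It holds for every $c\ne0$ if $X$ has a density. ∎

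**Proof of Theorem 4.1.** Take $m=n^{-1/5}$. The floor does not change $S^{\rm bulk}$, and Lemma B.4 a) and b) apply without restriction. Repeat Part I of the proof of Theorem 3.1 with $h^*=h_n^{opt}$; inequality (2.3) is not needed. This gives $\widehat h^F/h_n^{opt}\to1$ and $\widehat u^F=\widehat\theta^F-\theta_0=o_P(m^2)$.

Each floored edge term is Lipschitz on the convex set $\mathcal R$. Almost everywhere, its gradient is that of the original term if $\widehat r_i>1/n$, and zero otherwise. By (B.5), $\widehat r_i>1/n$ implies $G_i\ge cm$. Lemma B.4 c) with $t_n=cm$ shows that the floored edge sum has Lipschitz constant $o_P(m^{5/2})=o_P(n^{-1/2})$ on $\mathcal R$.

At an interior maximizer, $|\nabla S^{\rm bulk}|$ cannot exceed this constant. Since $m^3=o(n^{-1/2})$, Lemma B.3 b) gives
$$J\widehat u^F=V_n/\sqrt n+o_P(n^{-1/2}+|\widehat u^F|),$$
which is the stated expansion. Consistency of the sandwich estimator was proved above uniformly on $\mathcal R$. ∎
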